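# A Self-contained Proof of the Analytic Upper Bound on LNML

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyaguchi and Yamanishi bounded the normalizing factor of the luckiness normalized maximum likelihood (LNML) code by an explicit function of the smoothness of the loss and the penalty. Their proof ends with a comparison of two Gaussian integrals, stated without justification. That comparison is Anderson's inequality, whose standard proof rests on the Brunn–Minkowski inequality. We prove the bound, with the same constant, using neither result. The only geometric fact needed is that lengths add when two intervals are added. We also show that the symmetric neighborhood in the theorem must be understood to be convex, since the printed bound can otherwise fail. A variant holds for every symmetric neighborhood. The uniform gap bound follows in a few more lines.

## 1 Introduction

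The subject of this note is the complexity of a regularized statistical model. Under the minimum description length principle, this complexity is measured by the normalizing factor $Z(\lambda)$ of the LNML code [5, 12], where $\lambda$ is the vector of penalty weights. Since $Z(\lambda)$ is an integral over all data sets, it can rarely be evaluated. The main theorem of Miyaguchi and Yamanishi [9, Theorem 1] bounds it by an integral over the parameter space, and their penalty selection method is built on that bound.

Their argument compares the maximum of the penalized likelihood with its integral over a symmetric neighborhood $U$. This produces a Gaussian expectation $R(\overline H(\lambda);U)$. The last line of the proof replaces it by $R(\overline H_0;U)$, which does not depend on $\lambda$. This replacement is what makes the bound explicit in $\lambda$, and it leaves two issues.

- **I1)** No proof of the replacement is given. The known justification is Anderson's inequality [1], which brings in the Brunn–Minkowski inequality.
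- **I2)** Anderson's inequality needs $U$ to be convex, whereas the printed theorem asks only for symmetry.

We settle (I1) by integrating out one coordinate at a time, so that the only sets to be measured are intervals. This gives a short proof of the whole theorem with no imported geometric inequality. For (I2), we give a one-dimensional counterexample to the literal statement. We prove the printed bound for all convex symmetric $U$, and the bound with $R(\overline H(\lambda);U)$ for all symmetric $U$. The hypotheses on the loss, the penalty and the parameter domain are unchanged.

Section 2 contains the proofs. Section 3 gives two examples on the role of $U$. Section 4 attributes the ingredients to earlier work, and Section 5 concludes. References to [9] are to its arXiv version.

## 2 Method: Bounding LNML One Coordinate at a Time

We fix the notation, prove the upper bound, and then deduce the gap bound.

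### 2.1 Preliminary: Regularized Losses and LNML

Let $\Omega\subset\Omega_0\subset\mathbb R^p$. The loss $f_X:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is logarithmic with respect to a $\sigma$-finite measure $\nu$, that is,
$$\int e^{-f_X(\theta)}\,d\nu(X)=1\qquad(\theta\in\Omega_0).\tag{1}$$
The penalty is $g(\theta,\lambda)=\sum_{j=1}^d\lambda_jg_j(\theta)$ with $\lambda_j\ge0$. Writing $J_X(\theta)=f_X(\theta)+g(\theta,\lambda)$, the normalizing factor and the LNML code length are
$$Z(\lambda)=\int\max_{\theta\in\Omega}e^{-J_X(\theta)}\,d\nu(X),\qquad \mathcal L(X|\lambda)=\min_{\theta\in\Omega}J_X(\theta)+\log Z(\lambda).$$
We keep the standing conventions of [9]: a minimizer $\hat\theta(X,\lambda)$ exists, $f_X$ and $g_j$ are finite on $\Omega$, and the sets and functions being integrated are measurable. A set $U$ is *symmetric* if $U=-U$, and $\|z\|_H^2=z^\top Hz$.

### 2.2 Upper Bound of LNML

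**Definition 1 (Upper smoothness [9]).** Let $H\succeq0$ and $c\ge0$, and let $r:[0,\infty)\to[0,\infty]$ be nondecreasing with $r(s)=o(s)$ as $s\to0$. A function $f$ is *$(H,c,r)$-upper smooth* if for each $\theta\in\Omega$ there is a vector $\xi$ with
$$f(\theta+z)\le f(\theta)+c+\langle\xi,z\rangle+\tfrac12\|z\|_H^2+r(\|z\|^2)\qquad(z\in\mathbb R^p).$$

**Definition 2 (Symmetric unimodality [1]).** A function $u$ with values in $[0,\infty]$ is *symmetric unimodal* if $\{u>s\}$ is symmetric and convex for every $s>0$.

All the geometry we need is in the next lemma.

**Lemma 1 (Central maximum).** *If $u,v$ are symmetric unimodal on $\mathbb R^k\times\mathbb R^m$, then $\int_{\mathbb R^m}u(y,z)v(y,z)\,dz$ is largest at $y=0$.*

*Proof.* We use induction on $m$. Since $uv=\int_0^\infty\!\int_0^\infty\mathbf 1_{\{u>s\}\cap\{v>t\}}\,ds\,dt$, it suffices to treat the integrand $\mathbf 1_K$ with $K$ symmetric and convex. For $m=0$ the claim says that $y\in K$ implies $0\in K$, which is clear.

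For $m\ge1$, integrate out the last coordinate. This leaves the length $\ell(x)$ of the interval $K_x=\{t\in\mathbb R:(x,t)\in K\}$. We have
$$K_{-x}=-K_x,\qquad K_{ax+(1-a)x'}\supset aK_x+(1-a)K_{x'}\quad(0<a<1),$$
and the last interval is longer than $s$ whenever $K_x$ and $K_{x'}$ are. Hence $\ell$ is symmetric unimodal, and the induction hypothesis for the pair $(\ell,1)$ finishes the proof. ∎

For $H\succ0$, put
$$R(H;U)=\mathbb E_{z\sim\mathcal N(0,H^{-1})}\big[\mathbf 1_U(z)e^{-r(\|z\|^2)}\big].$$
This is positive when $U$ is a neighborhood of the origin. Inequality (3) below is the main theorem of [9].

**Theorem 1 (Upper bound of $Z(\lambda)$).** *Let every $f_X$ be $(\overline H_0,c_0,r)$-upper smooth with $\overline H_0\succ0$, and let each $g_j$ be $(\overline H_j,c_j,0)$-upper smooth. Put*
$$\overline H(\lambda)=\overline H_0+\sum_j\lambda_j\overline H_j,\qquad c(\lambda)=c_0+\sum_j\lambda_jc_j,\qquad C(\lambda)=\frac{e^{c(\lambda)}\det\overline H(\lambda)^{1/2}}{(2\pi)^{p/2}}.$$
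*Every symmetric neighborhood $U$ of the origin with $\Omega+U\subset\Omega_0$ satisfies*
$$Z(\lambda)\le\frac{C(\lambda)}{R(\overline H(\lambda);U)}\int_{\Omega+U}e^{-g(\psi,\lambda)}\,d\psi.\tag{2}$$
*If $U$ is convex, then*
$$Z(\lambda)\le\bar Z(\lambda):=\frac{C(\lambda)}{R(\overline H_0;U)}\int_{\Omega+U}e^{-g(\psi,\lambda)}\,d\psi.\tag{3}$$

*Proof.* Write $H=\overline H(\lambda)$ and $w(z)=\mathbf 1_U(z)e^{-r(\|z\|^2)}$, and let $\varphi$ be the density of $\mathcal N(0,H^{-1})$. The sum $J_X$ is $(H,c(\lambda),r)$-upper smooth. Together with $e^{-t}\ge1-t$, this gives, for $\theta\in\Omega$,
$$e^{-J_X(\theta)}\,(1-\langle\xi,z\rangle)\,w(z)\varphi(z)\le C(\lambda)\,\mathbf 1_U(z)\,e^{-J_X(\theta+z)}.$$
Integrate over $z$. The linear term vanishes because $w\varphi$ is even, so
$$e^{-J_X(\theta)}R(H;U)\le C(\lambda)\int_{\Omega+U}e^{-J_X(\psi)}\,d\psi.$$
Maximizing over $\theta$ and integrating over $X$ gives (2), by Tonelli's theorem and (1).

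If $U$ is convex, then $w(y+z)$ and $\varphi(z)$ are symmetric unimodal functions of $(y,z)$, since $r$ is nondecreasing. As $H\succeq\overline H_0$, we may take a possibly degenerate $y\sim\mathcal N(0,\overline H_0^{-1}-H^{-1})$. Covariances of independent Gaussian vectors add, so Lemma 1 gives
$$R(\overline H_0;U)=\mathbb E_y\int w(y+z)\varphi(z)\,dz\le\int w(z)\varphi(z)\,dz=R(H;U).\tag{4}$$
Thus (2) implies (3). ∎

The proof of the main theorem is now complete. The criterion uLNML of [9] is
$$\bar{\mathcal L}(X|\lambda)=\min_{\theta\in\Omega}J_X(\theta)+\log\bar Z(\lambda).$$

### 2.3 Gap between LNML and uLNML

For completeness we derive the companion results [9, Theorems 2 and 3]. The lower bound follows the argument of [9]. In the gap bound, a determinant identity replaces their differentiation of a matrix function.

Let $\lambda_\star$ be the coordinatewise infimum of the admissible weights. As in [9, Assumption 1], suppose that a minimizer in the interior $\Omega^\circ$ stays there when the weights increase. Put
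$$D=\{X:\hat\theta(X,\lambda_\star)\in\Omega^\circ\},\qquad T(\psi)=\int_De^{-f_X(\psi)}\,d\nu(X).$$

**Definition 3 (Strong convexity [9]).** A function $f$ is *$H$-strongly convex* if for each $\theta\in\Omega$ there is a vector $\xi$ with $f(\theta+z)\ge f(\theta)+\langle\xi,z\rangle+\frac12\|z\|_H^2$ for all $z\in\mathbb R^p$.

**Theorem 2 (Lower bound of $Z(\lambda)$).** *Let every $f_X$ be $\underline H_0$-strongly convex and each $g_j$ be $\underline H_j$-strongly convex, with $\underline H_0\succ0$ and $\underline H_j\succeq0$. Put $\underline H(\lambda)=\underline H_0+\sum_j\lambda_j\underline H_j$. For every measurable $V\subset\mathbb R^p$,*
$$Z(\lambda)\ge\frac{\det\underline H(\lambda)^{1/2}}{(2\pi)^{p/2}}\,\Big(\inf_V T\Big)\int_Ve^{-g(\psi,\lambda)}\,d\psi.$$

The exponent $1/2$ is missing from the statement in [9] but present in its proof.

*Proof.* Fix $X\in D$ and $z\in\mathbb R^p$. Then $\hat\theta=\hat\theta(X,\lambda)$ is interior, so $\hat\theta+tz\in\Omega$ for small $t>0$. Apply strong convexity at $\hat\theta+tz$ to the increments $-tz$ and $(1-t)z$, and average with weights $1-t$ and $t$:
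$$(1-t)J_X(\hat\theta)+tJ_X(\hat\theta+z)\ge J_X(\hat\theta+tz)+\tfrac12t(1-t)\|z\|^2_{\underline H(\lambda)}.$$
Use $J_X(\hat\theta+tz)\ge J_X(\hat\theta)$, divide by $t$, and let $t\to0$. This gives $J_X(\hat\theta+z)\ge J_X(\hat\theta)+\frac12\|z\|^2_{\underline H(\lambda)}$, whence
$$\int_Ve^{-J_X(\psi)}\,d\psi\le(2\pi)^{p/2}\det\underline H(\lambda)^{-1/2}\,e^{-J_X(\hat\theta)}.$$
Integrating over $X\in D$ proves the claim. ∎

**Theorem 3 (Uniform gap).** *Assume the hypotheses of Theorems 1 and 2, with $U$ convex, $\bar Z(\lambda)<\infty$ and $\underline H_0\preceq\overline H_0$. If $\overline H_j=\underline H_j$ and $c_j=0$ for $j\ge1$, then*
$$0\le\bar{\mathcal L}(X|\lambda)-\mathcal L(X|\lambda)\le c_0+\frac12\log\frac{\det\overline H_0}{\det\underline H_0}-\log R(\overline H_0;U)-\log\inf_{\Omega+U}T.$$

*Proof.* The gap equals $\log(\bar Z/Z)$, which is nonnegative by (3). For the upper estimate, apply Theorem 2 with $V=\Omega+U$. With $\Delta=\overline H_0-\underline H_0$, the resulting ratio of determinants satisfies
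$$\frac{\det\overline H(\lambda)}{\det\underline H(\lambda)}=\det\big(I+\Delta^{1/2}\underline H(\lambda)^{-1}\Delta^{1/2}\big)\le\det\big(I+\Delta^{1/2}\underline H_0^{-1}\Delta^{1/2}\big)=\frac{\det\overline H_0}{\det\underline H_0}.\qquad∎$$

The ordering $\underline H_0\preceq\overline H_0$ is used tacitly in [9]. It is automatic when $c_0=0$: apply Definitions 1 and 3 to $f_X(\theta+tz)+f_X(\theta-tz)-2f_X(\theta)$, divide by $t^2$, and let $t\to0$.

### 2.4 Discussion

Once its last line is justified in the standard way, the proof in [9] has three layers: the Brunn–Minkowski inequality, Anderson's deduction from it, and the averaging argument. Lemma 1 and the single line (4) replace the first two layers. The third is their idea, shortened here to one pointwise inequality integrated twice.

The saving comes from asking for less. We need only the location of the maximum of a marginal, and no concavity property of it. Taking level sets again after each coordinate reduces this to a statement about intervals.

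When $U$ is a Euclidean ball or $\mathbb R^p$, inequality (4) also follows directly from $\|H^{-1/2}z\|\le\|\overline H_0^{-1/2}z\|$. The lemma is what handles general convex $U$.

Finally, (3) extends to a nonconvex symmetric $U$ whenever $\Omega+U=\Omega+\operatorname{conv}U$, for instance when $\Omega=\mathbb R^p$. To see this, apply (3) to $\operatorname{conv}U$ and note that $R$ increases with its second argument.

## 3 Examples

Neither example is used in the proofs above. The first shows that convexity cannot simply be deleted from (3). The second shows that (3) itself has geometric content, which any proof must supply.

### 3.1 A Nonconvex Neighborhood

Take $p=d=1$, $\Omega_0=\mathbb R$, Lebesgue measure $\nu$, and
$$f_X(\theta)=\tfrac12(X-\theta)^2+\tfrac12\log2\pi,\qquad g(\theta,\lambda)=\tfrac12\lambda\theta^2.$$
Then $\overline H_0=\overline H_1=1$, $c_0=c_1=0$ and $r=0$. Let
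$$\Omega=[-0.01,0.01],\qquad U=\Omega\cup\{z:|z|\ge1\},\qquad\lambda=99.$$
All hypotheses printed in [9] hold, and choosing $\theta=0$ in the maximum shows that $Z(\lambda)\ge1$. On the other hand, $R(1;U)>0.3$ and
$$\int_{\Omega+U}e^{-99\theta^2/2}\,d\theta\le0.04+2\int_{0.99}^\infty e^{-99\theta^2/2}\,d\theta<0.05.$$
Hence $\bar Z(\lambda)<10\cdot0.05/(0.3\sqrt{2\pi})<1\le Z(\lambda)$.

### 3.2 Central Sections of Convex Bodies

Let $K\subset\mathbb R\times\mathbb R^m$ be a symmetric convex body, and let $A(t)$ be the volume of its section at height $t$. The function $A$ is bounded, and it is continuous at $0$. In $\mathbb R^{1+Nm}$, take
$$\Omega=\{0\},\qquad U=\{(t,x_1,\dots,x_N):(t,x_i)\in K\text{ for all }i\},\qquad g=\tfrac12\lambda t^2,$$
and use the Gaussian location model with precision matrix $\overline H_0=\operatorname{diag}(1,\varepsilon I)$. Here $Z(\lambda)=1$. As $\varepsilon\to0$, inequality (3) becomes
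$$\int A(t)^Ne^{-t^2/2}\,dt\le\sqrt{1+\lambda}\int A(t)^Ne^{-\lambda t^2/2}\,dt.$$
The right side tends to $\sqrt{2\pi}\,A(0)^N$ as $\lambda\to\infty$. Taking $N$-th roots and letting $N\to\infty$ yields $\operatorname{ess\,sup}A\le A(0)$. Thus (3) contains Brunn's classical result that a symmetric convex body has its largest parallel section at the center.

## 4 Related Work

The earlier work falls into two groups, corresponding to (2) and (4).

### 4.1 Comparison with Bayesian Mixtures

The theorems, apart from the corrections noted, are due to Miyaguchi and Yamanishi [9]. So is the use of a symmetric neighborhood to cancel the linear term, and (2) is what their proof establishes before its last line. Their envelope complexity [10] abstracts the same averaging step. Its smoothness bounds concern unconstrained parameters and scalar curvature, without $c$, $r$ or $U$, so they do not give (3). Gaussian averaging of a smooth log-loss appears earlier in the regret bounds of Kakade and Ng [6].

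### 4.2 Symmetric Unimodal Functions

The conclusion of Lemma 1 is classical. Anderson [1] proved the case used in (4) from the Brunn–Minkowski inequality, and later generalizations such as [2, Section 3] use the same tool. Passing to level sets and comparing Gaussians by adding an independent vector are both taken from Anderson. Mixtures of indicators of symmetric convex sets were studied by Sherman [11], Dharmadhikari and Jogdeo [4], and Kanter [7].

The induction combines two familiar devices. Concavity of chord length underlies the proof of Brunn's theorem by Steiner symmetrization; see [8, Section 3]. Integrating out one variable at a time is standard for log-concave marginals; see [3]. Our version needs neither symmetrization nor the one-dimensional Prékopa–Leindler inequality. We do not know a reference for this exact induction, although it may be folklore.

## 5 Concluding Remarks

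The analytic upper bound on LNML follows from Tonelli's theorem, the addition of Gaussian covariances, and the addition of interval lengths. It holds with the printed constant for every convex symmetric neighborhood. This includes the choice $U=\mathbb R^p$ recommended in [9], so the counterexample does not affect that choice. For an arbitrary symmetric neighborhood, (2) is a valid substitute.
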